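\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Eg}{\mathcal{E}^{\mathrm{g}}}
\newcommand{\Ec}{\mathcal{E}^{\mathrm{c}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}

\title{Optimization-Free Diffusion Models beyond Perturbation Theory\\ -- An Entropy Dissipation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimization-free diffusion models expand the score in eigenfunctions of the backward Kolmogorov operator. The approximation bound of Khoo, Oster and Peng for this method requires the target to be uniformly close to the base distribution, and it contains a term that does not decrease as the basis grows. We remove both restrictions. If the base potential is semiconvex and the density ratio lies in $[a,b]$, the error at spectral cutoff $\Lambda$ is controlled by the entropy that the forward process dissipates before time $\Lambda^{-1}\log(1+\sqrt{b/a})$. The constants do not depend on the dimension, no smoothness is needed, and a variant covers vanishing densities. For the Hermite and Fourier bases we determine the worst-case error up to absolute constants, and we show that the logarithm is necessary. We also replace the spectral gap by the cutoff in the perturbative bound, and we justify cluster bases for lattice Gibbs measures at every temperature.

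\medskip\noindent\textbf{Keywords:} Diffusion models, Score approximation, Entropy dissipation, Kolmogorov operator eigenfunctions
\end{abstract}

\section{Introduction}\label{sec:intro}

A diffusion model samples from a density $\rho_0$ by reversing a process that carries $\rho_0$ to a simple base distribution. We consider the overdamped Langevin dynamics at unit temperature,
\begin{equation}\label{eq:sde}
 \mathrm{d}X_t=-\nabla V(X_t)\dd t+\sqrt2\dd B_t,\qquad X_0\sim\rho_0,
\end{equation}
on $\mathbb R^d$ or $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Its law $\rho_t$ tends to $\rho_\infty\propto e^{-V}$. The reversal uses the score $\nabla\log\rho_t$, and an approximate score $s$ is judged by
\begin{equation}\label{eq:loss}
 \int_0^\infty\!\!\int\tfrac12|s(t,x)-\nabla\log\rho_t(x)|^2\rho_t(x)\dd x\dd t .
\end{equation}

Khoo, Oster and Peng \cite{KOP} expand $s+\nabla V$ in eigenfunctions $f_i$ of $\cL=\Delta-\nabla V\cdot\nabla$, with eigenvalues $0=\lambda_0>\lambda_1\ge\cdots$. Score matching then becomes a linear system. Their analysis assumes
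\begin{equation}\label{eq:pert}
 \rho_0=\rho_\infty(1+\delta g),\quad g=\sum_{i\ge1}p_if_i,\quad |g|\le1,\quad
 \int\Big|\nabla\sum_{i\ge M}p_if_i\Big|^2\rho_0\dd x\le r(M),
\end{equation}
with $0<\delta<1$. Their main theorem \cite[Theorem 3]{KOP} bounds the least value of \eqref{eq:loss} attainable with $M$ eigenfunctions by
\begin{equation}\label{eq:old}
 \frac{\delta^2}{|\lambda_1|}\Big(r(M+1)+\Big(\frac{\delta}{1-\delta}\Big)^2r(1)\Big).
\end{equation}
The second term is independent of $M$, and it is removed in \cite{KOP} only for the one-dimensional Fourier basis with geometrically decaying $p_i$. Moreover, \eqref{eq:pert} forces $\rho_0<2\rho_\infty$, which excludes typical interacting systems in high dimension. In this work we show that the error is governed by the short-time entropy dissipation of \eqref{eq:sde}, however large the density ratio is.

\subsection{Contributions}

Let $H_0$ and $I_0$ be the entropy and the Fisher information of $\rho_0$ relative to $\rho_\infty$, and let $\Lambda=|\lambda_{M+1}|$.

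\begin{enumerate}
\item We prove a non-perturbative bound (Theorem~\ref{thm:main}). If $\nabla^2V\succeq-K$ and $a\le\rho_0/\rho_\infty\le b$, it gives an error of at most
\[
 \frac{2(I_0+2KH_0)}{\Lambda}\,\log\big(1+\sqrt{b/a}\big)
\]
in every dimension. The full statement also covers $I_0=\infty$ and $a=0$. It has a converse for each target with $a>0$ (Theorem~\ref{thm:converse}).

\item We show that the bound is optimal (Theorem~\ref{thm:sharp}). For the Hermite and Fourier bases, the worst error over all dimensions and all such targets with $I_0\le J$ is of exact order
\[
 \frac J\Lambda\,\log\frac{b}{\max\{a,J/\Lambda\}}
\]
in the parameter range given there.

\item Under \eqref{eq:pert} we replace $|\lambda_1|$ by $|\lambda_{M+1}|$ in both terms of \eqref{eq:old}, up to factors independent of $M$ (Corollary~\ref{cor:old}). We also identify the leading term in $\delta$, and for the Hermite and Fourier bases we obtain every rate $\Lambda^{-m}$ with dimension-free constants (Theorem~\ref{thm:pert}).

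\item For Gibbs measures with bounded, Lipschitz, finite-range interactions on a box in $\mathbb Z^\nu$, we show that a local cluster basis has error $O(\Lambda^{-1/(\nu+1)})$ per coordinate. This holds uniformly in $d$ and at every temperature (Theorem~\ref{thm:cluster}).
\end{enumerate}

Our rates need a lower bound on $\nabla^2V$. This is not assumed in \cite{KOP}, but it holds for all the base distributions used there. Convergence to zero under \eqref{eq:pert} does not need it. We drop the hypothesis of \cite{KOP} that $V$ lies in the span of the basis. Like \eqref{eq:old}, our results concern the approximation error only.

\subsection{Related Work}

\textbf{Spectral score approximation:} Shen et al.\ \cite{Shen} also use eigenfunctions of the generator for score matching. The closest later result is due to Miyatake \cite{Miy}. On a torus of fixed dimension, for densities of H\"older smoothness $m$ that are bounded above and below, the integrated squared bias is shown there to be $O(\Lambda^{-m})$, and minimax estimation rates are deduced. Our bounds allow general bases and rough or vanishing densities, are uniform in the dimension, and have the optimal dependence on the density bounds. Gatmiry, Kelner and Lee \cite{GKL} approximate scores of Gaussian mixtures by piecewise polynomials. Dimension-free polynomial approximation under log-concave measures is studied in \cite{BK,SLC}. Our targets need not be log-concave.

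\textbf{Smoothing arguments:} Low-degree approximation through noise stability is a standard tool in learning theory \cite{KOS}, and it was applied to scores in \cite{GKL}. Fu, Jones, Sohn and Wein \cite[Proposition E.2]{FJSW} bound the error of a polynomial estimator by the Bayes error at a weaker signal. This is close in spirit to our use of a later time. Lemma~\ref{lem:key} extends Stam's projection identity for scores \cite{Stam}, whose martingale form underlies discretization bounds such as \cite{Benton}. Our lower bound adapts the low-degree likelihood ratio calculation \cite{KWB}.

\textbf{Locality:} Gottwald et al.\ \cite{Gottwald} prove that the score stays approximately local for strongly log-concave Markov fields. Hu et al.\ \cite{Hu} relate local denoising to the decay of conditional mutual information. We assume no decay of correlations and use the area law for mutual information \cite{Wolf} instead. The price is a localization error that is algebraic rather than exponential in the cluster size.

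\subsection{Organization}

Section~\ref{sec:idea} fixes the notation and proves the key lemma. Section~\ref{sec:main} contains the main theorem, its converse and its optimality. Section~\ref{sec:pert} returns to the perturbative regime, Section~\ref{sec:cluster} treats cluster bases, and Section~\ref{sec:conclusion} concludes. Two longer proofs are given in the appendices.

\section{Main Idea -- Smoothing the Score of a Later Time}\label{sec:idea}

Throughout, $V$ is smooth, $\mu=\rho_\infty\dd x$ is a probability measure, and $f_0=1,f_1,\dots$ is an orthonormal eigenbasis of $L^2(\mu)$ with $\lambda_i\to-\infty$. Integrals without a stated measure are taken against $\mu$. Put
\[
 P_t=e^{t\cL},\qquad h=\rho_0/\rho_\infty,\qquad h_t=P_th=\rho_t/\rho_\infty,\qquad u_t=\nabla\log h_t .
\]
The score is $u_t-\nabla V$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$, and $\|v\|_t^2=\int h_t|v|^2$. Tensors carry the Hilbert--Schmidt norm.

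Let $F_M=\operatorname{span}\{f_0,\dots,f_M\}$ and let $Q$ be the orthogonal projection onto $F_M^\perp$. From now on $\Lambda$ is any number in $(0,|\lambda_{M+1}|]$. The gradient and componentwise approximation errors are
\[
 \Eg_M=\frac12\int_0^\infty\min_{v\in\nabla F_M}\|u_t-v\|_t^2\dd t,\qquad
 \Ec_M=\frac12\int_0^\infty\min_{v\in (F_M)^d}\|u_t-v\|_t^2\dd t .
\]
We write $\Eg(\Lambda)$ and $\Ec(\Lambda)$ when the basis consists of all $f_i$ with $|\lambda_i|<\Lambda$. The algorithm of \cite{KOP} works in $(F_M)^d$, whereas the approximant in the proof of \eqref{eq:old} lies in $\nabla F_M$, so we treat both. By the \emph{Hermite case} we mean $V=|x|^2/2$ on $\mathbb R^d$, and by the \emph{Fourier case} $V=0$ on $\mathbb T^d$. In these two cases the span is closed under differentiation, and hence $\Ec(\Lambda)\le\Eg(\Lambda)$.

\begin{assumption}\label{ass:K}
There is $K\ge0$ with $\nabla^2V\succeq-K\,\mathrm{Id}$.
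\end{assumption}

We call $V$ \emph{mean-field} if $V(x)=\sum_iV_i(x_i)$. The Hermite and Fourier cases are mean-field with $K=0$. The maximum-entropy bases of \cite{KOP} are mean-field with confining polynomials $V_i$, so they also satisfy Assumption~\ref{ass:K}.

For $\phi\ge0$ let $\Ent(\phi)=\int\phi\log\phi-(\int\phi)\log\int\phi$ and $\cI(\phi)=4\|\nabla\sqrt\phi\|^2=\int|\nabla\phi|^2/\phi$, with $\cI(\phi)=\infty$ if $\sqrt\phi\notin H^1(\mu)$. Set $H_t=\Ent(h_t)$ and $I_t=\cI(h_t)$. The following facts are standard under Assumption~\ref{ass:K}; see \cite[Chapters 3--5]{BGL}.
\begin{itemize}
\item[(F1)] $|\nabla P_\tau\phi|^2\le e^{2K\tau}P_\tau|\nabla\phi|^2$ for $\phi\in H^1(\mu)$, and $\cI(P_\tau\phi)\le e^{2K\tau}\cI(\phi)$ for $\phi\ge0$.
\item[(F2)] $H_t=\int_t^\infty I_\sigma\dd\sigma$ if $H_0<\infty$.
\item[(F3)] $\cL$ is essentially self-adjoint on $C_c^\infty$, and $\|\nabla^2\phi\|^2\le\|\cL\phi\|^2+K\|\nabla\phi\|^2$ on its domain. If $\phi$ is bounded and $t>0$, then $\nabla P_t\phi$ is bounded.
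\end{itemize}
For mean-field $V$, differentiating \eqref{eq:sde} in the initial point gives
\begin{equation}\label{eq:FK}
 \partial_iP_\tau\phi(x)=\mathbb E_x\Big[e^{-\int_0^\tau V_i''(X^i_\sigma)\dd\sigma}\,\partial_i\phi(X_\tau)\Big].
\end{equation}
This extends from $C_c^\infty$ to $H^1(\mu)$ by density, because the weight is at most $e^{K\tau}$.

We measure the regularity of the target by its \emph{entropy dissipation}
\begin{equation}\label{eq:D}
 D(\tau)=H_0-e^{-2K\tau}H_\tau=\int_0^\infty\big(I_t-e^{-2K\tau}I_{t+\tau}\big)\dd t .
\end{equation}
By (F2), $D(\tau)\to0$ as $\tau\to0$, and $D'(\tau)=e^{-2K\tau}(I_\tau+2KH_\tau)$. Hence (F1) gives
\begin{equation}\label{eq:Dlin}
 D(\tau)\le\tau(I_0+2KH_0).
\end{equation}

The eigenfunctions are orthogonal for $\rho_\infty$, but the error is weighted by $\rho_t$. If $a\le h\le b$, passing from one weight to the other and back costs a factor $b/a$. To avoid this loss we first replace $u_t$ by a smoothed copy of the later field $u_{t+\tau}$. The next lemma controls this step directly in $L^2(\rho_t)$. The high modes of the smoothed field are damped by $e^{-\tau\Lambda}$, so a time $\tau$ of order $\log(b/a)/\Lambda$ pays for the change of weight when they are removed.

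\begin{lemma}\label{lem:key}
Let Assumption~\ref{ass:K} hold and let $0<a\le h\le b$. For $t,\tau>0$ and $c=e^{-2K\tau}$,
\begin{equation}\label{eq:key1}
 \|u_t-c\,\nabla P_\tau\log h_{t+\tau}\|_t^2\le I_t-cI_{t+\tau}.
\end{equation}
If $V$ is mean-field, then also, with $P_\tau$ acting on each component,
\begin{equation}\label{eq:key2}
 \|u_t-\sqrt c\,P_\tau u_{t+\tau}\|_t^2\le2(I_t-cI_{t+\tau}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi=\log h_{t+\tau}\in H^1(\mu)$. Since $P_\tau$ is symmetric for the Dirichlet form,
\begin{equation}\label{eq:cross}
 \int h_t\,u_t\cdot\nabla P_\tau\phi=\int\nabla h_t\cdot\nabla P_\tau\phi=\int\nabla h_{t+\tau}\cdot\nabla\phi=I_{t+\tau}.
\end{equation}
By (F1), $c\|\nabla P_\tau\phi\|_t^2\le\int h_tP_\tau|\nabla\phi|^2=I_{t+\tau}$. Expanding the square proves \eqref{eq:key1}.

For \eqref{eq:key2} put
\[
 \xi=u_t(X_t),\qquad \zeta=\sqrt c\,u_{t+\tau}(X_{t+\tau}),\qquad
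 \theta_i=e^{-\int_t^{t+\tau}(V_i''(X^i_\sigma)+K)\dd\sigma}\in[0,1].
\]
Then $\mathbb E|\xi|^2=I_t$ and $\mathbb E|\zeta|^2=cI_{t+\tau}$. By \eqref{eq:FK} and \eqref{eq:cross}, $\mathbb E\sum_i\theta_i\xi_i\zeta_i=cI_{t+\tau}$. Therefore
\[
 I_t-cI_{t+\tau}=\mathbb E\sum_i\big[\theta_i(\xi_i-\zeta_i)^2+(1-\theta_i)(\xi_i^2+\zeta_i^2)\big]\ge\tfrac12\mathbb E|\xi-\zeta|^2 .
\]
Conditioning on $X_t$ and applying Jensen's inequality gives \eqref{eq:key2}.
\end{proof}

\section{Error Estimation beyond the Perturbative Regime}\label{sec:main}

Let $\eta(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$, with $\eta(0)=0$. The following is our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:K} hold and let $0\le a\le h\le b<\infty$. Choose $\varepsilon\ge0$ with $a+\varepsilon>0$ and put
\[
 \tau=\frac1\Lambda\log\Big(1+\sqrt{\frac{b+\varepsilon}{a+\varepsilon}}\Big).
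\]
Then
\begin{equation}\label{eq:main}
 \Eg_M\le2D(\tau)+\tfrac12\eta(\varepsilon)\le2\tau(I_0+2KH_0)+\tfrac12\eta(\varepsilon).
\end{equation}
If $V$ is mean-field, then $\Ec_M\le4D(\tau)+\frac12\eta(\varepsilon)$. In particular, these errors tend to zero as $M\to\infty$ for every bounded $h$.
\end{theorem}

\begin{proof}
Suppose first that $\varepsilon=0$, so that $a>0$. Let $c=e^{-2K\tau}$. We treat the two errors together.
\begin{itemize}
\item For $\Eg_M$, define $T\nabla\phi=c\nabla P_\tau\phi$ and $\cQ\nabla\phi=\nabla Q\phi$ on gradient fields, and set $\kappa=1$.
\item For $\Ec_M$, let $T=\sqrt cP_\tau$ and $\cQ=Q$ act on each component, and set $\kappa=2$.
\end{itemize}
Note that $\int\nabla f_i\cdot\nabla\phi=|\lambda_i|\int f_i\phi$. Thus in both cases $1-\cQ$ is the $L^2(\mu)$-orthogonal projection onto the approximation space, and
\[
 \|\cQ Tv\|\le e^{-\tau\Lambda}\|\cQ v\| .
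\]
Put $e_t=u_t-Tu_{t+\tau}$. Lemma~\ref{lem:key} and \eqref{eq:D} give $\int_0^\infty\|e_t\|_t^2\dd t\le\kappa D(\tau)$.

Let $Y^2=\int_0^\infty\|\cQ u_t\|^2\dd t$. Since $h_t\ge a$, we have $Y^2\le H_0/a<\infty$. The identity $\cQ u_t=\cQ e_t+\cQ Tu_{t+\tau}$ and Minkowski's inequality yield $Y\le\sqrt{\kappa D(\tau)/a}+e^{-\tau\Lambda}Y$. Hence
\[
 e^{-\tau\Lambda}Y\le\frac{\sqrt{\kappa D(\tau)/a}}{e^{\tau\Lambda}-1}=\sqrt{\kappa D(\tau)/b},
\]
by the choice of $\tau$. Now take the approximant $v_t=(1-\cQ)Tu_{t+\tau}$. Then $u_t-v_t=e_t+\cQ Tu_{t+\tau}$. Since $h_t\le b$,
\[
 \Big(\int_0^\infty\|u_t-v_t\|_t^2\dd t\Big)^{1/2}\le\sqrt{\kappa D(\tau)}+\sqrt b\,e^{-\tau\Lambda}Y\le2\sqrt{\kappa D(\tau)} .
\]
So the error is at most $2\kappa D(\tau)$. Both quantities are homogeneous of degree one in $h$, so this bound holds without the normalization $\int h=1$.

Now let $\varepsilon>0$, and mark the quantities belonging to $h+\varepsilon$ by a superscript $\varepsilon$. For every field $v$,
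\[
 \|u_t-v\|_t^2=I_t-2\int v\cdot\nabla h_t+\int h_t|v|^2\le I_t-I^\varepsilon_t+\int(h_t+\varepsilon)|u^\varepsilon_t-v|^2 .
\]
We minimize over $v$, integrate in $t$, and apply the first part to $h+\varepsilon$. The error is then at most $2\kappa D^\varepsilon(\tau)+\frac12(H_0-H_0^\varepsilon)$. Since $D(\tau)=\int_0^\tau I_t\dd t+(1-c)\int_\tau^\infty I_t\dd t$ and $I^\varepsilon_t\le I_t$, we have $D^\varepsilon\le D$. The inequality $(h+\varepsilon)\log(h+\varepsilon)\ge h\log h+\varepsilon\log\varepsilon$ gives $H_0-H^\varepsilon_0\le\eta(\varepsilon)$. The second bound in \eqref{eq:main} is \eqref{eq:Dlin}. For the last claim, let $M\to\infty$ with $\Lambda=|\lambda_{M+1}|$, and then let $\varepsilon\to0$.
\end{proof}

It suffices that $h_{t_0}$ be bounded for small $t_0>0$, because the choice $v=0$ on $[0,t_0]$ costs $\frac12(H_0-H_{t_0})$. In the Fourier case every density satisfies $h_{t_0}\le(1+\sqrt{\pi/t_0})^d$. Taking $t_0=\varepsilon=1/\Lambda$ then gives $\Eg_M\le Cd(1+I_0)\Lambda^{-1}\log\Lambda$ for $\Lambda\ge2$, with an absolute constant $C$ and no bounds on $h$.

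The next theorem shows that the errors in turn control the entropy dissipation.

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{ass:K} hold and let $0<a\le h\le b$. For every $\tau>0$,
\[
 D(\tau)\le\frac{2b\tau}{a}\Big(KH_0+2\int_0^\infty e^{-2\tau\lambda}\,\Eg(\lambda)\dd\lambda\Big).
\]
Consequently, for $0<\gamma<1$, we have $\Eg(\Lambda)=O(\Lambda^{-\gamma})$ as $\Lambda\to\infty$ if and only if $H_0-H_\tau=O(\tau^\gamma)$ as $\tau\to0$.
\end{theorem}

\begin{proof}
Let $c=e^{-2K\tau}$, $\log h_t=\sum_iq_i(t)f_i$ and $\phi=P_\tau\log h_t$. Expanding $\|u_{t+\tau}-\nabla\phi\|_{t+\tau}^2\ge0$ and using the symmetry of $P_\tau$, we obtain
\[
 I_t-cI_{t+\tau}\le\int h_t\big[|u_t|^2-2c\,u_t\cdot\nabla P_\tau\phi+cP_\tau|\nabla\phi|^2\big].
\]
By (F1) the bracket is at least $|u_t-c\nabla P_\tau\phi|^2\ge0$. We may therefore replace $h_t$ by $b$, which gives
\[
 I_t-cI_{t+\tau}\le b\sum_i|\lambda_i|q_i^2\big(1-e^{-2\tau(K+|\lambda_i|)}\big)
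 \le2b\tau\Big(K\|u_t\|^2+\int_0^\infty e^{-2\tau\lambda}\sum_{|\lambda_i|\ge\lambda}|\lambda_i|q_i^2\dd\lambda\Big).
\]
Since $h_t\ge a$, the time integral of $\|u_t\|^2$ is at most $H_0/a$, and that of the inner sum is at most $2\Eg(\lambda)/a$. This proves the inequality. The equivalence follows from it and from Theorem~\ref{thm:main}, because $\Eg(\lambda)\le H_0/2$ and $0\le D(\tau)-(H_0-H_\tau)\le2K\tau H_0$.
\end{proof}

Theorem~\ref{thm:main} is also optimal in its joint dependence on $\Lambda$, $I_0$, $a$ and $b$.

\begin{theorem}\label{thm:sharp}
Consider either the Hermite or the Fourier case. There are absolute constants $c_0,C_0,J_0>0$ with the following property. Let $0\le a\le\frac12$, $\frac32\le b\le e^\Lambda$ and $J_0\le J\le\Lambda/2$, and put $\ell=\log\big(b/\max\{a,J/\Lambda\}\big)$. Then
\[
 c_0\frac{J\ell}\Lambda\le\sup\Ec(\Lambda)\le\sup\Eg(\Lambda)\le C_0\frac{J\ell}\Lambda,
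\]
where the suprema run over all dimensions and all targets with $a\le h\le b$ and $I_0\le J$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. As an example, take the endpoint $\delta=1$, where \eqref{eq:old} is infinite. There $a=0$ and $b=2$, and for fixed $J$ the worst-case error has exact order $\Lambda^{-1}\log\Lambda$.

\section{Refined Error Estimation in the Perturbative Regime}\label{sec:pert}

For small $\delta$ the score is nearly linear in $g$, and the linear part can be separated exactly.

\begin{theorem}\label{thm:pert}
Let $h=1+\delta g$ with $g=\sum_{i\ge1}p_if_i$, $|g|\le1$ and $0<\delta<1$. Then
\begin{equation}\label{eq:twosided}
 \frac{1-\delta}4\big(\delta\|Qg\|-R_M\big)_+^2\le\Eg_M\le\frac{1+\delta}4\big(\delta\|Qg\|+R_M\big)^2,
\end{equation}
where the remainder $R_M\ge0$ has the following properties.
\begin{itemize}
\item[(a)] For every $V$, we have $R_M\le\delta^2\|g\|/(1-\delta)$, and $R_M\to0$ as $M\to\infty$.
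\item[(b)] Under Assumption~\ref{ass:K},
\[
 R_M^2\le\frac{16\,\delta^4}{(1-\delta)^4}\,\frac{\|\nabla g\|^2+K\|g\|^2}{\Lambda}.
\]
\item[(c)] In the Hermite and Fourier cases, for each integer $m\ge1$ there is $C_m$, depending only on $m$, such that
\[
 R_M^2\le\frac{C_m\,\delta^4}{(1-\delta)^{2m+2}}\,\frac{\sum_i|\lambda_i|^mp_i^2}{\Lambda^m}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Write $\log h_t=\delta g_t+\Phi(g_t)$, where $g_t=P_tg$ and $\Phi(y)=\log(1+\delta y)-\delta y$. Define
\[
 R_M^2=2\int_0^\infty\|\nabla Q\Phi(g_t)\|^2\dd t .
\]
Since $1-\delta\le h_t\le1+\delta$, the minimum defining $\Eg_M$ lies between $1-\delta$ and $1+\delta$ times $\|\nabla Q\log h_t\|^2$. Also $2\int_0^\infty\|\nabla Qg_t\|^2\dd t=\|Qg\|^2$. Minkowski's inequality now gives \eqref{eq:twosided}.

On $[-1,1]$ we have $|\Phi'|\le\delta^2/(1-\delta)$ and $|\Phi''|\le\delta^2/(1-\delta)^2$. Thus $\|\nabla Q\Phi(g_t)\|\le\delta^2\|\nabla g_t\|/(1-\delta)$. Integration in $t$ and dominated convergence prove (a).

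For (b) let $f=g_t$ with $t>0$. By (F3), $f|\nabla f|^2\in H^1(\mu)$, so we may integrate by parts:
\[
 \int|\nabla f|^4=-\int f\big(|\nabla f|^2\cL f+2\nabla^2f(\nabla f,\nabla f)\big)\le\big\||\nabla f|^2\big\|\,\big(\|\cL f\|+2\|\nabla^2f\|\big).
\]
Hence $\||\nabla f|^2\|\le3(\|\cL f\|^2+K\|\nabla f\|^2)^{1/2}$. Since $\cL\Phi(f)=\Phi'(f)\cL f+\Phi''(f)|\nabla f|^2$, the function $\Phi(f)$ lies in the domain of $\cL$, and
\[
 \|\nabla Q\Phi(f)\|^2\le\frac{\|\cL\Phi(f)\|^2}{\Lambda}\le\frac{16\,\delta^4}{(1-\delta)^4\Lambda}\big(\|\cL f\|^2+K\|\nabla f\|^2\big).
\]
Integration in $t$ proves (b). Part (c) is proved in Appendix~\ref{app:higher}.
\end{proof}

We can now compare directly with \eqref{eq:old}.

\begin{corollary}\label{cor:old}
Assume \eqref{eq:pert} and Assumption~\ref{ass:K}, and put $C_K=1+K/|\lambda_1|$. Then
\[
 \Eg_M\le\frac{2\delta^2}{|\lambda_{M+1}|}\Big(r(M+1)+64\,C_K\log\Big(\frac e{1-\delta}\Big)\Big(\frac{\delta}{1-\delta}\Big)^2r(1)\Big).
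\]
\end{corollary}

\begin{proof}
Take $\Lambda=|\lambda_{M+1}|$. Since $h\ge1-\delta$,
\[
 \Lambda\|Qg\|^2\le\|\nabla Qg\|^2\le\frac{r(M+1)}{1-\delta},\qquad |\lambda_1|\|g\|^2\le\|\nabla g\|^2\le\frac{r(1)}{1-\delta}.
\]
If $\delta\le\frac12$, insert these bounds and Theorem~\ref{thm:pert}(b) into $\Eg_M\le\delta^2\|Qg\|^2+R_M^2$.

If $\delta>\frac12$, use Theorem~\ref{thm:main} with $a=1-\delta$, $b=2$ and $\varepsilon=0$. Then $\tau\Lambda\le\log\frac e{1-\delta}$. We have $I_0\le(\frac\delta{1-\delta})^2r(1)$ and $H_0\le\delta^2\|g\|^2$, so $I_0+2KH_0\le2C_K(\frac\delta{1-\delta})^2r(1)$. The claim follows because $1\le4\delta^2$.
\end{proof}

The term of order $\delta^4r(1)/|\lambda_{M+1}|$ cannot be dropped. On the circle take $g=\sin\omega x$ with an integer $\omega\ge1$, and keep the frequencies below $2\omega$. Then $Qg=0$, and one may take $r(1)=\omega^2/2=|\lambda_{M+1}|/8$. Since $\Phi(y)=-\delta^2y^2/2+O(\delta^3)$ in $C^1[-1,1]$, \eqref{eq:twosided} gives $\Eg_M=\delta^4/64+O(\delta^5)$, uniformly in $\omega$.

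\section{Application of the Main Theorem: Cluster Bases at Any Temperature}\label{sec:cluster}

Let $V$ be mean-field, and consider a Gibbs measure $h\propto e^W$ with $W=\sum_AW_A(x_A)$. The sum runs over nonempty sets of coordinates. We assume that for every $i$
\begin{equation}\label{eq:gibbs}
 \sum_{A\ni i}\|W_A\|_\infty\le w,\qquad\|\partial_iW\|_\infty\le w',
\end{equation}
with no smallness condition on $w$ or $w'$. Typically $\sup h$ is exponentially large in $d$.

Partition the coordinates into blocks of size at most $m$. For the $i$-th component of $u_t$ we use the product eigenfunctions that involve only the block of $i$ and whose eigenvalue is less than $\Lambda$ in modulus. This is a local $m$-cluster basis in the terminology of \cite{KOP}. Denote its approximation error by $\cE^{\mathrm{cl}}$. Let $\Gamma$ be the sum of $\|W_A\|_\infty$ over the sets $A$ that meet more than one block.

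\begin{theorem}\label{thm:cluster}
Under Assumption~\ref{ass:K} and \eqref{eq:gibbs},
\[
 \cE^{\mathrm{cl}}\le\Gamma+\frac{4d\,(1+wm)\big((w')^2+4Kw\big)}{\Lambda}.
\]
Suppose further that the coordinates form a box in $\mathbb Z^\nu$, that $W_A=0$ whenever $A$ has diameter greater than $d_{\mathrm b}$, and that $\Lambda\ge1$. Then blocks of side $\lceil\Lambda^{1/(\nu+1)}\rceil$ give $\cE^{\mathrm{cl}}\le Cd\,\Lambda^{-1/(\nu+1)}$, where $C$ depends only on $w,w',K,\nu,d_{\mathrm b}$.
\end{theorem}

\begin{proof}
For a block $S$, let a superscript $S$ refer to the marginal on $S$. The coordinates of \eqref{eq:sde} evolve independently, so $h_t^S=P_th^S$. For $i\in S$, the conditional expectation of $\partial_i\log h_t$ given $x_S$ under $\rho_t$ is $\partial_i\log h^S_t$. Hence $\sum_SI^S_t\le I_t$ and $\sum_SH^S_0\le H_0$. Pythagoras' theorem and (F2) give
\[
 \cE^{\mathrm{cl}}=\frac12\Big(H_0-\sum_SH_0^S\Big)+\sum_S\cE^{\mathrm c,S}(\Lambda).
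\]
The bracket is the relative entropy of $\rho_0$ with respect to the product of its block marginals. It is at most the relative entropy with respect to any other product over the blocks. We choose the Gibbs measure with the interactions between blocks deleted. The logarithm of the density ratio is at most $2\Gamma$, so the first term is at most $\Gamma$.

Changing $x_S$ changes $W$ by at most $2wm$, so $\sup h^S/\inf h^S\le e^{2wm}$. Theorem~\ref{thm:main} therefore applies to $h^S$ with $\varepsilon=0$ and $\tau\le(1+wm)/\Lambda$. We sum over $S$ and use \eqref{eq:Dlin}, $I_0\le d(w')^2$ and $H_0\le2dw$. This proves the first bound.

For the second, cut the box after every $n$-th layer in each direction. Every interacting set that is cut has a site in one of the $d_{\mathrm b}$ layers preceding a cut. There are at most $\nu d_{\mathrm b}d/n$ such sites, so $\Gamma\le\nu d_{\mathrm b}wd/n$. Now take $m=n^\nu$ and $n=\lceil\Lambda^{1/(\nu+1)}\rceil$.
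\end{proof}

If the $V_i$ coincide, the number of basis functions per component is bounded independently of $d$. The algebraic rate relies on the logarithm in Theorem~\ref{thm:main}. A loss of $b/a$ would require a cutoff exponential in the block size.

\section{Conclusion}\label{sec:conclusion}

The approximation error of the eigenfunction method is controlled by the entropy dissipated in a time of order $1/\Lambda$, lengthened by the logarithm of the density ratio. This removes the residual term and the smallness assumption from the bound of \cite{KOP}, and the resulting worst-case rate is exact for the Hermite and Fourier bases. We have not determined the sharp rate for unbounded density ratios on $\mathbb R^d$, and we do not claim that the exponent in Theorem~\ref{thm:cluster} is optimal.

\appendix

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Note that $\ell\ge\log3$. For the upper bound, apply Theorem~\ref{thm:main} with $\varepsilon=0$ if $a\ge J/\Lambda$, and with $\varepsilon=J/\Lambda$ otherwise. In both cases $\tau=O(\ell/\Lambda)$ and $\eta(\varepsilon)=O(J\ell/\Lambda)$.

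For the lower bound we take $J_0=10^5$. Let $\Pi$ project each component onto the eigenfunctions with $|\lambda_i|<\Lambda$. Differentiation lowers $|\lambda_i|$ by one in the Hermite case and preserves it in the Fourier case. Hence, for $\sigma>0$,
\begin{equation}\label{eq:lowdeg}
 \int_0^\infty\|\Pi\nabla P_tf\|^2\dd t\le\frac12\sum_{0<|\lambda_i|<\Lambda+1}\Big(\int ff_i\Big)^2\le\frac12e^{2\sigma(\Lambda+1)}\Var(P_\sigma f).
\end{equation}
Let $\varphi(x)=\sin\omega x$ in one variable, with an integer $\omega\ge1$. For $0\le\sigma\le\frac12$ and $0\le\theta\le1$,
\begin{equation}\label{eq:sine}
 \|P_\sigma\varphi\|^2\le e^{-\omega^2\sigma},\qquad\Ent(1+\theta\varphi)\ge\theta^2/5,\qquad\cI(1+\varphi)=\omega^2 .
\end{equation}
Indeed, $P_\sigma\varphi$ equals $e^{-\omega^2(1-e^{-2\sigma})/2}\sin(\omega e^{-\sigma}x)$ or $e^{-\omega^2\sigma}\varphi$, and $1-e^{-2\sigma}\ge\sigma$. The second claim follows from the symmetry of the law of $\varphi$, the bound $\|\varphi\|^2\ge2/5$, and $(1+y)\log(1+y)+(1-y)\log(1-y)\ge y^2$. The third follows from $\cos^2/(1+\sin)=1-\sin$.

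\medskip\noindent\textbf{Case 1: $\ell<800$.} Take $d=1$, $\omega=\lceil\sqrt{10\Lambda}\rceil$, $\theta^2=J/(2\omega^2)\le1/40$ and $h=1+\theta\varphi$. Then $\frac12\le h\le\frac32$ and $I_0\le J$. If $v=\Pi v$, then
\[
 \|u_t-v\|_t^2\ge I_t-2\|v\|\|\Pi\nabla h_t\|+\tfrac12\|v\|^2\ge I_t-2\|\Pi\nabla h_t\|^2 .
\]
Use \eqref{eq:lowdeg} and \eqref{eq:sine} with $\sigma=1/(\Lambda+1)$, so that $\omega^2\sigma\ge5$. This gives $2\Ec(\Lambda)\ge\theta^2(\frac15-e^{-3})$, which is of order $J/\Lambda$, as required.

\medskip\noindent\textbf{Case 2: $\ell\ge800$.} We plant an oscillation in one of many blocks of coordinates. The low modes will recover only a fraction $O(1/\ell)$ of the entropy that it carries.

\emph{Construction.} Put $\varepsilon=\max\{a,J/\Lambda\}\le\frac12$ and
\[
 k=\lfloor\ell\rfloor,\qquad\sigma=\frac k{100(\Lambda+1)},\qquad\omega=\lceil2/\sqrt\sigma\rceil,\qquad N=\lceil e^{k/25}\rceil .
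\]
Since $\ell\le\Lambda+\log\Lambda\le2\Lambda$, we have $\sigma\le1/50$, $4\le\omega^2\sigma\le9$ and $k\omega^2\le1800\Lambda$. On $Nk$ coordinates $x=(x_{ji})$ define
\[
 G^{(j)}(x)=\prod_{i=1}^k(1+\varphi(x_{ji})),\qquad G=\frac1N\sum_{j=1}^NG^{(j)},\qquad G_t=P_tG .
\]
Then $0\le G\le2^k$ and $\int G=1$, and $\cI(G)\le k\omega^2$ by convexity. The blocks are independent under $\mu$, so \eqref{eq:sine} and \eqref{eq:lowdeg} give
\begin{equation}\label{eq:G}
 \Var(G_\sigma)\le\frac{(1+e^{-4})^k}N\le e^{-k/50},\qquad\int_0^\infty\|\Pi\nabla G_t\|^2\dd t\le\frac12 .
\end{equation}

Add two further coordinates $y$. Let $z>0$ satisfy $z^2=J/(400\varepsilon\Lambda)\le1/400$, and set
\[
 \chi_0(y)=(1-|y|/z)_+^2,\qquad\chi_1(y)=\min\{1,(|y|/z-1)_+\}^2,
\]
\[
 h(y,x)=\alpha(y)+\beta(y)G(x),\qquad\alpha=\varepsilon+A\chi_1,\qquad\beta=\varepsilon\chi_0,
\]
where the constant $A$ is chosen so that $\int h=1$. On the disc $|y|\le2z$ the base density of $y$ lies in $[\frac1{40},\frac16]$, and the Lebesgue integral of $\chi_0$ is $\pi z^2/6$. Thus $q=\int\beta$ satisfies
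\begin{equation}\label{eq:q}
 \frac J{32000\Lambda}=\frac{\varepsilon z^2}{80}\le q\le\frac{\varepsilon z^2}{10}=\frac J{4000\Lambda}.
\end{equation}

\emph{Admissibility.} We have $\int\chi_1\ge0.99$, so $0<A\le(1-\varepsilon)/0.99$. Since $\chi_0\chi_1=0$,
\[
 a\le\varepsilon\le h\le\max\{\tfrac32,\varepsilon(1+2^k)\}\le b .
\]
The flow is $h_t=\alpha_t+\beta_tG_t$, where $\beta_t=P_t\beta\le P_t\alpha=\alpha_t$. Split $I_t=I^x_t+I^y_t$ according to the variable of differentiation. By Cauchy--Schwarz and (F1),
\begin{equation}\label{eq:Iy}
 I_t^y\le\cI(\alpha_t)+\cI(\beta_t)\le A\,\cI(\chi_1)+\varepsilon\,\cI(\chi_0)\le2\pi A+\tfrac{2\pi}3\varepsilon\le8 .
\end{equation}
Also $I_0^x\le q\,\cI(G)\le0.45J$. Hence $I_0\le J$.

\emph{The contribution of the low modes.} Let $v=\Pi v$, and let $v^x$ collect its $x$-components. For each fixed $y$, the field $v^x(y,\cdot)$ lies in the range of $\Pi$ in the variables $x$. Integrating first in $x$ and using $h_t\ge\alpha_t$, we get
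\[
 2\int v^x\cdot\nabla_xh_t-\int h_t|v^x|^2\le\|\Pi\nabla G_t\|^2\int\frac{\beta_t^2}{\alpha_t}\le q\,\|\Pi\nabla G_t\|^2 .
\]
So $\|u_t-v\|_t^2\ge I^x_t-q\|\Pi\nabla G_t\|^2$. We integrate over $[0,\sigma]$ and use (F2), \eqref{eq:G} and \eqref{eq:Iy}:
\begin{equation}\label{eq:lower}
 2\Ec(\Lambda)\ge H_0-H_\sigma-8\sigma-q/2 .
\end{equation}

\emph{The entropy drop.} Let $\bar h_t=\alpha_t+\beta_t$ be the $y$-marginal, and put $U_t=\int h_t\log(h_t/\bar h_t)$. Then $H_t=\Ent(\bar h_t)+U_t$. The first term is nonincreasing, so $H_0-H_\sigma\ge U_0-U_\sigma$. Bounding relative entropy by the $\chi^2$-divergence gives
\[
 U_\sigma\le\Var(G_\sigma)\int\beta_\sigma^2/\bar h_\sigma\le q .
\]
At time zero we use $h\ge\alpha$ and $h\ge\beta G^{(j)}/N$, and then $\alpha\log(\alpha/\bar h_0)\ge-\beta$ and \eqref{eq:sine}:
\[
 U_0\ge\int\alpha\log\frac\alpha{\bar h_0}+\frac1N\sum_j\int\beta G^{(j)}\log\frac{\beta G^{(j)}}{N\bar h_0}
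 \ge-q+q\Big(\frac k5-\log N\Big)-\int\beta\log\frac{\bar h_0}\beta .
\]
On $|y|\le z$ we have $\bar h_0\le2\varepsilon$, so $\beta\log(\bar h_0/\beta)\le\varepsilon\chi_0\log(2/\chi_0)\le\varepsilon$. By \eqref{eq:q}, the last integral is at most $\varepsilon\pi z^2/6\le42q$. Moreover $\log N\le k/25+1$. Inserting these bounds into \eqref{eq:lower}, and recalling that $k\ge800$ and $J\ge10^5$, we find
\[
 2\Ec(\Lambda)\ge q\Big(\frac{4k}{25}-46\Big)-8\sigma\ge\frac{qk}{10}-8\sigma
 \ge\frac k\Lambda\Big(\frac J{320000}-0.08\Big)\ge\frac{Jk}{640000\,\Lambda}.
\]
Since $k\ge\ell/2$, the proof is complete. \qed

\section{Proof of Theorem~\ref{thm:pert}(c)}\label{app:higher}

We need a composition estimate that is uniform in the dimension. We derive it from a semigroup version of the pointwise interpolation method of Hedberg \cite{Hedberg} and Maz'ya and Shaposhnikova \cite{MS}. Below, $C$ depends only on $m$.

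Put $k=m+1$, $f=g_t$ with $t>0$, and $F=(-\cL)^{k/2}f$. Define
\[
 F^*=\Big(\sup_{\sigma>0}P_\sigma|F|^{3/2}\Big)^{2/3}.
\]
Stein's maximal theorem \cite[Chapter III]{Stein} states that the maximal operator of a symmetric Markov semigroup is bounded on $L^p$ for $p>1$, with a constant depending only on $p$. With $p=4/3$ it gives $\|F^*\|\le C\|F\|$.

In both cases $P_\sigma\phi(x)=\mathbb E\,\phi(\alpha x+\beta Z)$, where $Z$ is standard Gaussian and the scalars $\alpha,\beta$ satisfy $\alpha/\beta\le(2\sigma)^{-1/2}$. Let $B$ be a unit tensor of order $j\le k$. Gaussian integration by parts gives
\[
 \langle B,\nabla^jP_\sigma\phi(x)\rangle=(\alpha/\beta)^j\,\mathbb E\big[\phi(\alpha x+\beta Z)\,p_B(Z)\big],
\]
where $p_B$ is a Hermite polynomial of degree $j$ with $L^2$ norm at most $\sqrt{j!}$. By Gaussian hypercontractivity its $L^3$ norm is at most $2^{j/2}\sqrt{j!}$. H\"older's inequality therefore yields
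\begin{equation}\label{eq:smooth}
 |\nabla^jP_\sigma\phi|\le C\sigma^{-j/2}\big(P_\sigma|\phi|^{3/2}\big)^{2/3}.
\end{equation}

For $\tau>0$ let
\[
 \psi_\tau(\sigma)=\frac1{\Gamma(k/2)}\sum_{l=0}^k(-1)^l\binom kl(\sigma-l\tau)^{k/2-1}\mathbf 1_{\{\sigma>l\tau\}} ,
\]
where $\Gamma$ is now the gamma function. The Laplace transform of $\psi_\tau$ is $(1-e^{-\tau\lambda})^k\lambda^{-k/2}$, so $(1-P_\tau)^kf=\int_0^\infty\psi_\tau(\sigma)P_\sigma F\dd\sigma$. The function $\psi_1$ is locally bounded and is $O(\sigma^{k/2-1})$ at zero. Being a $k$-th difference, it is $O(\sigma^{-k/2-1})$ at infinity. By scaling,
\[
 \int_0^\infty|\psi_\tau(\sigma)|\sigma^{-j/2}\dd\sigma\le C\tau^{(k-j)/2}\qquad(0\le j<k).
\]
The difference $f-(1-P_\tau)^kf$ is a fixed linear combination of $P_\tau f,\dots,P_{k\tau}f$, and $|f|\le1$. Applying \eqref{eq:smooth} to both parts gives, almost everywhere,
\[
 |\nabla^jf|\le C\inf_{\tau\in\mathbb Q,\ \tau>0}\big(\tau^{(k-j)/2}F^*+\tau^{-j/2}\big)\le C(F^*)^{j/k}\qquad(1\le j<k).
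\]

By the Fa\`a di Bruno formula, $\nabla^k\Phi(f)$ is a sum of at most $C$ terms $\Phi^{(l)}(f)\,\nabla^{j_1}f\otimes\dots\otimes\nabla^{j_l}f$, up to permutations of the indices, with $j_i\ge1$ and $\sum_ij_i=k$. On $[-1,1]$ we have $|\Phi^{(l)}|\le C\delta^2/(1-\delta)^k$ for $1\le l\le k$. Hence
\[
 |\nabla^k\Phi(f)|\le\frac{C\delta^2}{(1-\delta)^k}\big(|\nabla^kf|+F^*\big).
\]

The quadratic form $\|\nabla^k\phi\|^2$ is diagonal in the eigenbasis. On the eigenspace with eigenvalue $-\lambda$, its multiplier is $\lambda^k$ in the Fourier case and $\lambda(\lambda-1)\cdots(\lambda-m)$ in the Hermite case. Thus $\|\nabla^kf\|\le\|F\|$, and for $\Lambda\ge2m$,
\[
 \|\nabla Q\Phi(g_t)\|^2\le\Big(\frac2\Lambda\Big)^m\|\nabla^k\Phi(g_t)\|^2
 \le\frac{C\delta^4}{(1-\delta)^{2k}\Lambda^m}\sum_i|\lambda_i|^{m+1}e^{2\lambda_it}p_i^2 .
\]
Integration in $t$ proves (c) for $\Lambda\ge2m$. For $\Lambda<2m$ it follows from (a), since $|\lambda_1|=1$. \qed

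\begin{thebibliography}{99}

\bibitem{KOP} Y. Khoo, M. Oster, Y. Peng: Optimization-free diffusion model -- a perturbation theory approach. arXiv:2505.23652 (2025).

\bibitem{Shen} Z. Shen et al.: Operator-informed score matching for Markov diffusion models. arXiv:2406.09084.

\bibitem{Miy} B. Miyatake: Approximation families and the statistical efficiency of denoising score matching. arXiv:2610.36205 (2026).

\bibitem{GKL} K. Gatmiry, J. Kelner, H. Lee: Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869 (2024).

\bibitem{BK} P. Bizeul, B. Klartag: Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355 (2025).

\bibitem{SLC} Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.

\bibitem{KOS} A. Klivans, R. O'Donnell, R. Servedio: Learning geometric concepts via Gaussian surface area. In: Proceedings of FOCS (2008).

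\bibitem{FJSW} D. Fu, C. Jones, Y. Sohn, A.S. Wein: Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830 (2026).

\bibitem{Stam} A.J. Stam: Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control \textbf{2}, 101--112 (1959).

\bibitem{Benton} J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis: Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. arXiv:2308.03686 (2023).

\bibitem{KWB} D. Kunisky, A.S. Wein, A.S. Bandeira: Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636 (2019).

\bibitem{Gottwald} G.A. Gottwald, S. Liu, Y. Marzouk, S. Reich, X.T. Tong: Localized diffusion models. arXiv:2505.04417 (2025).

\bibitem{Hu} F. Hu, G. Liu, Y.F. Zhang, X. Gao: Local diffusion models and phases of data distributions. arXiv:2508.06614 (2025).

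\bibitem{Wolf} M.M. Wolf, F. Verstraete, M.B. Hastings, J.I. Cirac: Area laws in quantum systems: mutual information and correlations. Physical Review Letters \textbf{100}, 070502 (2008).

\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux: Analysis and Geometry of Markov Diffusion Operators. Springer (2014).

\bibitem{Hedberg} L.I. Hedberg: On certain convolution inequalities. Proceedings of the American Mathematical Society \textbf{36}, 505--510 (1972).

\bibitem{MS} V. Maz'ya, T. Shaposhnikova: On pointwise interpolation inequalities for derivatives. Mathematica Bohemica \textbf{124}, 131--148 (1999).

\bibitem{Stein} E.M. Stein: Topics in Harmonic Analysis Related to the Littlewood--Paley Theory. Princeton University Press (1970).

\end{thebibliography}

\end{document}
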